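# The maximal breakdown point of listwise ranking losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance ranking problems are commonly solved by minimizing a loss that is averaged over small groups of instances. Even for the bounded pairwise indicator loss, a fraction $1-\sqrt{0.5}\approx0.29$ of outliers can invert the predicted ordering. We ask how much robustness any rank-based loss can offer if it compares $k$ instances at a time. For large, perfectly rankable samples, we prove that the maximal order-inversal breakdown point is $1/2-\Theta(k^{-2})$. In particular, no loss of fixed order attains $1/2$. One loss achieves the optimal rate for all classes of scoring functions, so neither the dimension nor sparsity enters the guarantee. If the loss is monotone, i.e., if it never rewards an additional misranking, the maximum drops to $1/2-\Theta(k^{-1})$, and a trimmed loss attains this rate. We also show that the rate $k^{-2}$ is compatible with a nearly minimax ranking error at every contamination level.

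***Keywords:*** Breakdown point; Instance ranking; Listwise losses; Rank correlation; Polynomial approximation

## 1 Introduction

Real data contain gross errors, and the breakdown point (BDP) of Hampel (1971) and Donoho and Huber (1983) measures how many of them an estimator survives. Once a BDP has been defined for a statistical problem, the basic question is how large it can be and which procedures attain the maximum. For regression, the answer is asymptotically $1/2$ (Rousseeuw, 1984). This value is also reached by estimators built from pairs of residuals (Croux et al., 1994; Chang et al., 1999).

In instance ranking, one learns a scoring function that orders the instances like their responses. Only orderings matter, so there are no residuals. The standard empirical risk is a $U$-statistic that counts misranked pairs (Han, 1987; Clémençon et al., 2008), while listwise methods evaluate longer lists (e.g., Cao et al., 2007).

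Werner (2021) introduced the order-inversal breakdown point (OIBDP) for these problems. For the pairwise indicator loss and one regressor, he obtained the asymptotic value $1-\sqrt{0.5}$. His multivariate results are upper bounds. He also pointed out that the usual trimming techniques do not carry over to ranking, and he left the construction of a robust method open.

The closest other results concern rank correlations. The contamination that removes a perfect positive association is $1-2^{-1/2}$ for Kendall's $\tau$ and $1-2^{-1/3}$ for Spearman's $\rho$ (Capéraà and Garralda Guillem, 1997; Davies and Gather, 2005). Further coefficients are treated by Boudt et al. (2012) and Raymaekers and Rousseeuw (2021). These works evaluate individual statistics, and we know of no result that optimizes over all rank statistics of a given order. Goibert et al. (2023) study breakdown in rank aggregation, where whole rankings are contaminated.

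We optimize over all rank-based losses of order $k$ and obtain three results. **i)** Asymptotically, every such loss breaks down at or before $1/2-1/(8k^2+2)$. **ii)** There is a loss that resists a fraction $1/2-C/k^2$ of outliers for every class of scoring functions. **iii)** For monotone losses, the optimal distance to $1/2$ lies between $1/(24k)$ and $1/(2k)$. Thus, for large $k$, a maximally robust loss must sometimes prefer a list with strictly more misrankings.

Sec. 2 fixes the notation, and Sec. 3 states the main theorem. The outlier scheme and the general upper bound are given in Sec. 4, and monotone losses are treated in Sec. 5. Sec. 6, the main part of the paper, constructs a loss with the optimal rate. Sec. 7 discusses the ranking error before breakdown and the scope of the results. Two auxiliary polynomials are constructed in the Appendix.

## 2 Preliminaries

### 2.1 Ranking problems and listwise losses

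Let $Z_n=((X_1,Y_1),\dots,(X_n,Y_n))$ be a sample in $\mathcal X\times\mathbb R$, and let $\mathcal S$ be a class of scoring functions $s:\mathcal X\to\mathbb R$. Ties between responses are broken by the index. Tied scores are then ordered opposite to the responses, so they count as misrankings.

A *configuration* is a finite set of points in the plane with distinct first and distinct second coordinates. Two of its points are *concordant* if both coordinates order them in the same way, and *discordant* otherwise. A set is *increasing* if it has no discordant pair and *decreasing* if it has no concordant pair. Each $s$ defines the configuration $P_s$ of the points $(\text{rank of }s(X_i),\ \text{rank of }Y_i)$. Its discordant pairs are the misranked pairs.

The *pattern* $\sigma_A\in\mathfrak S_k$ of a $k$-point set $A$ lists the relative ranks of its first coordinates in the order of its second coordinates.

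**Definition 2.1.** Let $2\le k\le n$. A **ranking loss of order $k$** is a function $\ell:\mathfrak S_k\to\mathbb R$. The corresponding estimator is any $\hat s\in\mathcal S$ that minimizes $R_\ell(P_s)$, where
$$R_\ell(P)=\binom nk^{-1}\sum_{A\subset P,\ \#A=k}\ell(\sigma_A).$$
The loss is **monotone** if $\ell(\sigma)\le\ell(\sigma')$ whenever every pair $i<j$ with $\sigma_i>\sigma_j$ also satisfies $\sigma'_i>\sigma'_j$.

On data without ties, this covers every loss on $k$ instances that is invariant under increasing transformations of the scores and of the responses. The hard ranking loss is a monotone loss of order 2. A minimizer always exists, since the risk takes finitely many values.

### 2.2 Three classical inequalities

*Markov's inequality.* A polynomial $Q$ of degree at most $k$ satisfies $\max_{[0,m]}|Q'|\le(2k^2/m)\max_{[0,m]}|Q|$.

*McDiarmid's inequality.* Suppose that a function of $M$ independent variables changes by at most $1/M$ when one variable is changed. Then it deviates from its mean by more than $x$ with probability at most $2\exp(-2Mx^2)$.

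*The Vapnik–Chervonenkis inequality.* For a class of sets of VC dimension $V$ and $M$ independent, identically distributed observations, the largest difference between relative frequency and probability exceeds $x$ with probability at most $8(M+1)^V\exp(-Mx^2/32)$.

For the last two, see Devroye et al. (1996, Ch. 9, 12 and 13). Throughout, $C$ denotes an absolute constant whose value may change.

## 3 The maximal order-inversal breakdown point

We call $Z_n$ *rankable* if some $s^*\in\mathcal S$ satisfies $(Y_i-Y_j)(s^*(X_i)-s^*(X_j))>0$ for all $i\ne j$. As in Werner (2021), BDPs are computed at rankable samples.

**Definition 3.1.** The **order-inversal breakdown point** $\check\epsilon(\ell,\mathcal S,Z_n)$ is the smallest $m/n$ with the following property: one can replace $m$ instances of $Z_n$ so that some minimizer $\hat s$ on the contaminated sample misranks every pair of the $n-m$ retained instances. The **maximal OIBDP of order $k$** is
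$$\epsilon_{n,k}=\sup_\ell\ \inf_{\mathcal S,\ Z_n\text{ rankable}}\ \check\epsilon(\ell,\mathcal S,Z_n),$$
where $\ell$ runs through all losses of order $k$. Restricting the supremum to monotone losses defines $\epsilon^{\rm mon}_{n,k}$.

**Remark 3.1.** For linear scoring functions $x\mapsto x\beta$ with one regressor, a breakdown means that the coefficient loses its sign. This is Werner's definition up to the treatment of ties. For several regressors, he requires all non-zero coefficients to change sign, which need not affect the ranking. For example, if $X_i=(2i,-i)$, then $\beta=(1,1)$ and $\beta=(-1,-3)$ give the same scores. We therefore use the inversion of the ordering itself. Partial inversions are treated in Sec. 7.

**Theorem 3.1.** *For all $2\le k\le n$, the following bounds hold.*

**a)** *For general losses,*
$$\frac12-\frac C{k^2}-\frac Cn\ \le\ \epsilon_{n,k}\ \le\ \frac12-\frac1{8k^2+2}+\frac5{4n}.$$
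*In particular, $1/2-\epsilon_{n,k}$ is of exact order $k^{-2}$, uniformly in $n\ge25k^2$.*

**b)** *For monotone losses,*
$$\epsilon^{\rm mon}_{n,k}\ge\frac12-\frac1{2k},\qquad \limsup_{n\to\infty}\epsilon^{\rm mon}_{n,k}\le\frac12-\frac1{24k}.$$

*All four bounds remain true if $\mathcal S$ is fixed to be the class of linear scoring functions on $\mathbb R^p$, for any $p\ge1$.*

The theorem follows from Thm. 4.1, Lemma 5.1, Thm. 5.1 and Cor. 6.1.

## 4 An upper bound for all losses

### 4.1 The outlier scheme

Let $\mathcal S_p$ be the class of linear scoring functions on $\mathbb R^p$. Let $Z_n^\circ$ be the sample with $X_i=(i,0,\dots,0)$ and $Y_i=i$. The attacker chooses a word $w\in\{+,-\}^n$ and replaces $X_i$ by $-X_i$ whenever $w_i=-$. The contaminated data then lie on the two arms of a V.

If $\beta_1>0$, a pair $i<j$ is misranked exactly if $w_j=-$. Call the resulting configuration $P(w)$. If $\beta_1<0$, the configuration is $P(\bar w)$, where $\bar w$ has all letters switched. Put
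$$T(w)=R_\ell(P(\bar w))-R_\ell(P(w)).$$
The pattern of $k$ instances depends only on their subword. Hence $T(w)$ is the average, over all $\binom nk$ subwords $v$ of length $k$, of
$$f(v)=\ell(\sigma_{P(\bar v)})-\ell(\sigma_{P(v)}).$$
Both $f$ and $T$ change sign when all letters are switched. Neither depends on the first letter of its argument, because ranks do not reveal on which arm the lowest point lies.

Every $\beta$ with $\beta_1\le0$ misranks all retained pairs, and one of them is a minimizer if $T(w)\le0$. Therefore
$$T(w)>0\quad\text{whenever $w$ has fewer than } n\,\check\epsilon(\ell,\mathcal S_p,Z_n^\circ)\text{ minus signs.}\tag{4.1}$$

### 4.2 The bound

The proof repeatedly moves a minus sign to the invisible first position. The cost of a move is controlled by symmetrization and Markov's inequality, a technique that goes back to Minsky and Papert (1969), Ehlich and Zeller (1964) and Nisan and Szegedy (1994).

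**Theorem 4.1.** *Every loss of order $k$ satisfies $\check\epsilon(\ell,\mathcal S_p,Z_n^\circ)\le\frac12-\frac1{8k^2+2}+\frac5{4n}$.*

**Proof.** Let $m=n\check\epsilon-1$, where we may assume $m\ge0$. We have $m<n/2$, since otherwise (4.1) would apply to some $w$ and to $\bar w$. We claim that
$$m-k^2<2k^2(n-2m).\tag{4.2}$$
This gives $m<2k^2n/(4k^2+1)+1/4$, which proves the theorem. The claim is trivial for $m\le k^2$, so let $m>k^2$.

Let $W$ be the set of words with at least $m$ letters of each kind, and let $D=\max_W|T|$. By (4.1), $D>0$. Fix $w\in W$ with $n_+$ plus signs and $n_-$ minus signs. For $t\in\{0,\dots,m\}$, delete $t$ plus signs and $t$ minus signs uniformly at random. Then put $t$ minus signs, followed by $t$ plus signs, in front. The resulting word $w^{(t)}$ has the same letter counts as $w$.

A subword of $w^{(t)}$ uses $a$ new minus signs, $b$ new plus signs, and a subword of $w$ with $c$ plus and $d$ minus signs, where $a+b+c+d=k$. The new letters can be chosen in $\binom ta\binom tb$ ways. A given occurrence of the old subword survives with probability
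$$\binom{n_+-t}{c}\binom{n_--t}{d}\Big/\left(\binom{n_+}{c}\binom{n_-}{d}\right).$$
Hence $Q(t)=\mathbb E\,T(w^{(t)})$ is a polynomial of degree at most $k$. It satisfies $|Q|\le D$ at $0,1,\dots,m$.

Let $D'=\max_{[0,m]}|Q'|$. Markov's inequality gives $D'\le(2k^2/m)(D+D'/2)$, so
$$Q(1)-Q(0)\le D'\le\frac{2k^2D}{m-k^2}.$$
Thus some realization of $w^{(1)}$ increases $T$ by at most this amount. It begins with a minus sign, which we can switch without changing $T$.

Now start from a word in $W$ with $T=-D$, which exists because $W$ is closed under switching. After at most $n-2m$ of these moves, the word has exactly $m$ minus signs, and then $T>0$ by (4.1). Consequently $D<(n-2m)\,2k^2D/(m-k^2)$, which is (4.2). $\square$

## 5 Monotone losses

A list can be trimmed without assigning losses to single instances: one discards as few instances as possible so that the rest is ranked correctly. This gives the *Ulam loss*
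$$\ell^{U}_k(\sigma)=1-\frac1k\,(\text{length of a longest increasing subsequence of }\sigma),$$
which is the normalized Ulam distance of $\sigma$ from the identity (see Diaconis, 1988). It is monotone.

**Lemma 5.1.** *For every $\mathcal S$ and every rankable $Z_n$, we have $\check\epsilon(\ell_k^U,\mathcal S,Z_n)\ge\frac12-\frac1{2k}$.*

**Proof.** For $s^*$, it suffices to discard the outliers of each list, so its risk is at most $m/n$. If $\hat s$ misranks all retained pairs, at most one retained instance per list can be kept. Its risk is then at least $1-m/n-1/k$. A breakdown therefore requires $1-m/n-1/k\le m/n$. $\square$

Triples thus already give $1/3$, which exceeds the asymptotic pairwise value. No monotone loss improves on the rate $1/k$.

**Theorem 5.1.** *For every sequence of monotone losses $\ell_n$ of order $k$,*
$$\limsup_{n\to\infty}\check\epsilon(\ell_n,\mathcal S_p,Z_n^\circ)\le\frac12-\frac1{24k}.$$

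**Proof.** Suppose that $\check\epsilon>\frac12-\frac1{24k}+2\alpha$ for some $\alpha\in(0,1/2)$ and infinitely many $n$. By (4.1), the corresponding functions $f_n$ from Sec. 4.1 are non-zero. Scale them so that $\max|f_n|=1$, and pass to a subsequence with $f_n\to f$. The limit is odd under switching and does not depend on the first letter. Since the losses are monotone, $f$ does not decrease when a minus sign becomes a plus sign. In particular, $f(+,\dots,+)=1$.

Let $a=1/(4k)$ and $b=1/(6k)$. Draw independent uniform marks on $[0,1]$ and assign letters as follows:

- a mark in $[0,a]$ gets $+$;
- a mark in $(a,a+b]$ gets $-$;
- every other mark independently gets $-$ with probability $1/2+\alpha$, and $+$ otherwise.

Reading the letters in increasing order of the marks gives a random word. Denote it by $w$ for $n$ marks and by $V^\alpha$ for $k$ marks.

A mark gets a minus sign with probability at most $\frac12-\frac1{24k}+\alpha$. By (4.1) and the law of large numbers, $T(w)>0$ with probability tending to one. Since $|T|\le1$ and $\mathbb E\,T(w)=\mathbb Ef_n(V^\alpha)$, we obtain $\mathbb Ef(V^\alpha)\ge0$.

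There is a coupling with $V^\alpha\le V^0$ letterwise in which, with positive probability, $V^0$ has only plus signs and $V^\alpha$ only minus signs. Hence
$$\mathbb Ef(V^0)>0.\tag{5.1}$$

We now show that $\mathbb P(V^0_j=+\mid V^0_2,\dots,V^0_{j-1})\le1/2$ for $2\le j\le k$. If the condition contains a minus sign, then the $j$-th mark exceeds $a$ and the bound is clear. Otherwise, let $H$ be the event that these letters are all plus signs. Let $A$ and $B$ count the marks in $[0,a]$ and in $(a,a+b]$. Then
$$\mathbb P(H,V_j^0=+)-\mathbb P(H,V^0_j=-)\le\mathbb P(A\ge j)-\mathbb P(A=j-1,\ B\ge1).\tag{5.2}$$
Put $x=(k-j+1)a/(1-a)\le1/4$. For $j-1\le i\le k$, we have $\mathbb P(A=i+1)\le\frac x2\mathbb P(A=i)$. Summing gives $\mathbb P(A\ge j)\le\frac{4x}7\mathbb P(A=j-1)$. On the other hand,
$$\mathbb P(B\ge1\mid A=j-1)\ge1-\exp(-2x/3)\ge\frac{11x}{18}>\frac{4x}7.$$
So the right-hand side of (5.2) is negative.

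Generating the letters successively, we can therefore couple $(V_2^0,\dots,V_k^0)$ below a uniformly random word. On a uniform word, $f$ has mean zero because it is odd. Thus $\mathbb Ef(V^0)\le0$, which contradicts (5.1). $\square$

## 6 A loss with the optimal rate

Let $P$ be a configuration of $n$ points. For $B\subset P$, we call $|B|=\#B/n$ the *mass* of $B$ and define
$$\operatorname{dec}(B)=\max\{|A|: A\subset B\text{ decreasing}\},\qquad \operatorname{del}(B)=\min\{|B\setminus A|:A\subset B\text{ increasing}\}.$$
The proof of Lemma 5.1 only used that the risk lies between $\operatorname{dec}(P)-1/k$ and $\operatorname{del}(P)$. We will replace $1/k$ by $C/k^2$.

### 6.1 Rank polynomials

The *order type* of a tuple of points, with repetitions allowed, consists of the signs of all their coordinate differences.

**Definition 6.1.** A **rank polynomial** of order at most $d$ is a function
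$$F(B)=\sum_{i=0}^dn^{-i}\sum_{z_1,\dots,z_i\in B}h_i(z_1,\dots,z_i),$$
where each $h_i$ depends only on the order type, and not on $n$.

We use the following properties.

**(P1)** The mass $|B|$ has order 1. Linear combinations preserve the order, and orders add under multiplication.

**(P2)** Let $\bar F(B)$ be the value of $F$ at the mirror image of $B$ under $(x,y)\mapsto(-x,y)$. Then $\bar F$ is a rank polynomial of the same order.

**(P3)** Let $\xi=(\xi_1,\dots,\xi_M)$ consist of independent uniform points of $B$. Suppose that the number $a(\xi)$ depends only on the order type of $\xi$, and that the membership of $z\in B$ in a set $A(\xi)\subset B$ depends only on the order type of $(\xi,z)$. If $F$ has order at most $d$, then $|B|^M\,\mathbb E[a(\xi)F(A(\xi))]$ is a rank polynomial of order at most $M+d$.

**(P4)** If $F$ has order at most $k$ and $n\ge k$ is fixed, then there is a loss $\ell$ of order $k$ with $R_\ell(P)=F(P)$ for all configurations of $n$ points.

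Properties (P1)–(P3) follow by writing out the sums. For (P4), group the tuples by their underlying set. This gives $F(P)=\sum_{\#A\le k}\varphi(A)$, where $\varphi(A)$ depends only on $n$ and the pattern of $A$. Then distribute $\varphi(A)$ equally among the $k$-sets that contain $A$.

Our basic example is the Ulam loss of a sample drawn with replacement. Let $B\neq\emptyset$ and let $\xi$ be as in (P3). Let $J$ be a largest set of indices whose points contain no discordant pair, and put
$$\hat g=1-\#J/M,\qquad g_M(B)=\mathbb E\hat g.$$

**Lemma 6.1.** *We have $0\le g_M(B)\le\operatorname{del}(B)/|B|$. Suppose moreover that $\#B\ge M^2$ and that $A\subset B$ contains $\gamma(\#B)^2$ ordered concordant pairs. Then*
$$g_M(B)\ge\frac{|A|}{|B|}-\sqrt\gamma-\frac2M.$$
*In particular, $g_M(B)\ge\operatorname{dec}(B)/|B|-2/M$ in this case.*

**Proof.** For the upper bound, keep the sample points that fall into a largest increasing subset of $B$.

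For the lower bound, let $N$ count the indices $i\in J$ with $\xi_i\in A$. Then $M\hat g\ge\#\{i:\xi_i\in A\}-N$. Any two of these $N$ points are concordant or equal, so $\mathbb E[N(N-1)]\le M^2(\gamma+1/\#B)$. Jensen's inequality gives $\mathbb EN\le2+M\sqrt\gamma$. $\square$

By (P3), sampling from $B$ produces unwanted powers of $|B|$. The next lemma, proved in the Appendix, removes them. From now on, $L_0$ is a sufficiently large absolute constant that is divisible by 3.

**Lemma 6.2.** *Let $0<t\le2$, let $L\ge L_0$ be an integer, and put $\zeta=\exp(-L/200)$.*

**a)** *There is a polynomial $u$ of degree at most $Ct^{-1/2}$ such that $0.99\frac x{x+t}\le u(x)\le\frac x{x+t}$ on $[0,1]$.*

**b)** *There is a polynomial $\chi:[0,1]\to[0,1]$ of degree at most $CL^4t^{-1/2}$ that is divisible by $x^{L^4+1}$. It satisfies $\chi(x)\ge1-\zeta$ for $0.9t\le x\le t$, and $\chi(x)\le\zeta$ for $x\notin[t/2,1.1t]$.*

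### 6.2 From small sets to larger sets

Fix $n$. We call a rank polynomial $F$ **$(t,\delta)$-accurate** if every subset $B$ of every configuration of $n$ points satisfies
$$0\le F(B)\le\operatorname{del}(B),\tag{6.1}$$
$$F(B)\ge\operatorname{dec}(B)-\delta\quad\text{if }|B|\le t.\tag{6.2}$$
The key lemma enlarges $t$ by a constant factor while $\delta$ hardly changes.

**Lemma 6.3.** *Let $0<t\le2$ and $\delta>0$. Let $L\ge L_0$ be divisible by 3, and suppose that $nt\ge2L^6$. If $F$ is $(0.9t,\delta)$-accurate and has order at most $d$, then there is a $(t,\delta')$-accurate $F'$ of order at most $d+CL^4t^{-1/2}$, where*
$$\delta'=\Big(1+\frac{501}L\Big)\delta+(L^3+2)\exp(-L/200)\,t.$$
*The rank polynomial $F'$ depends only on $F$, $t$, $\delta$ and $L$.*

The idea is to split $B$ into smaller parts $A$ and to evaluate each by either $F(A)$ or $|A|-\bar F(A)$. The first choice can cost $\delta$ if a largest decreasing set meets $A$. The second can cost $\delta$ if a largest increasing set meets $A$. We arrange the partition so that this cost is paid essentially once in total.

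The partition classifies points by their number of discordant partners. This resembles the degree rules for vertex covers and split graphs (Buss and Goldsmith, 1993; Hammer and Simeone, 1981). Recursive random splitting also appears in the estimation of longest increasing subsequences (Saks and Seshadhri, 2017).

**Proof.** Put $\mu=1/L$, $M=L^3$ and $\zeta=\exp(-L/200)$. Let $B\ne\emptyset$. Fix a largest increasing set $\Gamma\subset B$ and a largest decreasing set $\Delta\subset B$, and write
$$c=\operatorname{del}(B)/|B|,\qquad q=\operatorname{dec}(B)/|B|,\qquad g=g_M(B).$$
We call $B$ *regular* if $t/2\le|B|\le1.1t$. A regular set has at least $M^2$ points, so Lemma 6.1 gives $q-2/M\le g\le c$.

*Step 1: A random partition.* Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $B$. For $z\in B$, let $r(z)$ be the proportion of $B$ that is discordant with $z$, and let $\hat r(z)$ be the corresponding sample proportion. Call $z$

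- *high* if $\hat r(z)>\hat g+4\mu$,
- *low* if $\hat r(z)<\hat g-4\mu$,
- *central* otherwise.

Sort the sample by the first coordinate as $\xi_{(1)},\dots,\xi_{(M)}$. Choose $I$ independently and uniformly from $\{M/3+1,\dots,2M/3\}$. Cut $B$ by the vertical line through $\xi_{(I)}$, assigning this point to the left side. The three classes and the two sides define six parts.

Let $\mathcal D$ be the event that $\xi_{(I)}$ and $\xi_{(I+1)}$ are discordant, and put $\pi=\mathbb P(\mathcal D)$. Each discordant neighbouring pair contains one of the $M\hat g$ indices outside $J$. There are thus at most $2M\hat g$ such pairs, and
$$\pi\le6g.\tag{6.3}$$

The two high parts are called *mirrored*. On $\mathcal D$, the two central parts are mirrored as well. All other parts are called *plain*. Define
$$S=\sum_{A\text{ plain}}F(A)+\sum_{A\text{ mirrored}}\big(|A|-\bar F(A)\big).$$
Let $N_\Gamma$ count the mirrored parts that meet $\Gamma$, and let $N_\Delta$ count the plain parts that meet $\Delta$. Both are at most 4.

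Applying (6.1) to $A$ and to its mirror image gives
$$0\le F(A)\le|A\setminus\Gamma|,\qquad |A\cap\Delta|\le|A|-\bar F(A)\le|A|.$$
If $|A|\le0.9t$, then (6.2) also gives $F(A)\ge|A\cap\Delta|-\delta$ and $|A|-\bar F(A)\le|A\setminus\Gamma|+\delta$. Hence we always have
$$0\le S\le\operatorname{del}(B)+|B|\,\mathbf 1\{N_\Gamma>0\}.\tag{6.4}$$
If all parts have mass at most $0.9t$, then
$$\operatorname{dec}(B)-\delta N_\Delta\le S\le\operatorname{del}(B)+\delta N_\Gamma.\tag{6.5}$$

If the whole sample lies in $\Gamma$, then no point of $\Gamma$ is high and $\mathcal D$ does not occur. Therefore
$$\{N_\Gamma>0\}\subset\bigcup_{i=1}^M\{\xi_i\notin\Gamma\}.\tag{6.6}$$
Since $\mathbb P(\xi_i\notin\Gamma)=c$, (6.4) shows that every non-empty $B$ satisfies
$$\mathbb ES\le(1+M)\operatorname{del}(B).\tag{6.7}$$

*Step 2: Typical samples.* Let $\mathcal G$ be the event that the following three quantities are at most $\mu$: the deviation $|\hat g-g|$, the deviation $\max_z|\hat r(z)-r(z)|$, and the largest deviation of the empirical distribution function of the first coordinate from the one of $B$.

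Half-planes and unions of two opposite quadrants form a class of finite VC dimension, and $M\mu^2=L$. By Sec. 2.2, the three quantities are even at most $\mu/2$ with probability at least $1-\zeta$. Replacing one sample point changes each of them by at most $1/M\le\mu/2$. Hence
$$\mathbb P(\mathcal G^c)\le\zeta\quad\text{and}\quad\mathbb P(\mathcal G^c\mid\xi_i)\le\zeta\ \text{ for each }i.$$
Together with (6.6), this gives $\mathbb P(N_\Gamma>0,\ \mathcal G^c)\le Mc\zeta$.

Let $B$ be regular. On $\mathcal G$, each side of the cut has mass at most $(2/3+2\mu)\,1.1t\le0.9t$. Using (6.5) on $\mathcal G$ and (6.4) on its complement, we obtain
$$\mathbb ES\le(1+M\zeta)\operatorname{del}(B)+\delta\,\mathbb E[N_\Gamma\mathbf 1_{\mathcal G}],\tag{6.8}$$
$$\mathbb ES\ge\operatorname{dec}(B)-\zeta|B|-\delta\,\mathbb E[N_\Delta\mathbf 1_{\mathcal G}].\tag{6.9}$$

*Step 3: The cost is paid once.* For regular $B$, we claim that
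$$c\le g+\mu\ \Longrightarrow\ \mathbb E[N_\Gamma\mathbf 1_{\mathcal G}]\le\pi+\min(\pi,100\mu),\tag{6.10}$$
$$q\ge g-\mu\ \Longrightarrow\ \mathbb E[N_\Delta\mathbf 1_{\mathcal G}]\le1-\pi+100\mu.\tag{6.11}$$

Assume $c\le g+\mu$. Let $\Gamma'$ be the non-random set of those $z\in\Gamma$ that are concordant with at most $8\mu\#B$ points of $B\setminus\Gamma$. Every $z\in\Gamma$ satisfies $r(z)\le c$. On $\mathcal G$, this gives $\hat r(z)\le\hat g+3\mu$, so $z$ is not high. If $z$ is central, then $r(z)\ge g-6\mu\ge c-7\mu$, so $z\in\Gamma'$. Hence, on $\mathcal G$,
$$N_\Gamma\le\mathbf 1_{\mathcal D}+\mathbf 1\{\mathcal D\text{ occurs and }\Gamma'\text{ meets both sides of the cut}\}.$$

To bound the probability of the last event, we may assume $\#\Gamma'\ge2$. Consider the closed vertical strip between the leftmost and the rightmost point of $\Gamma'$. Each point of $B\setminus\Gamma$ in this strip is concordant with one of these two points. The strip therefore contains at most $16\mu\#B$ points of $B\setminus\Gamma$.

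If $\Gamma'$ meets both sides, then $\xi_{(I)}$ lies in the strip. For at most one value of $I$, the point $\xi_{(I)}$ lies in the strip and $\xi_{(I+1)}$ does not. If both lie in the strip and $\mathcal D$ occurs, one of them is outside $\Gamma$. The event thus has probability at most $(1+32\mu M)/(M/3)\le100\mu$. Its probability is also at most $\pi$, which proves (6.10).

Now assume $q\ge g-\mu$. Let $\Delta'$ consist of those $z\in\Delta$ that are discordant with at most $8\mu\#B$ points of $B\setminus\Delta$. Every $z\in\Delta$ satisfies $r(z)\ge q-1/\#B\ge g-2\mu$, so on $\mathcal G$ it is not low. If it is central, then $r(z)\le g+6\mu\le q+7\mu$, so $z\in\Delta'$. Hence, on $\mathcal G$,
$$N_\Delta\le\mathbf 1_{\mathcal D^c}+\mathbf 1\{\mathcal D^c\text{ occurs and }\Delta'\text{ meets both sides of the cut}\}.$$
The strip argument applies with concordance and discordance exchanged. The only additional possibility is $\xi_{(I)}=\xi_{(I+1)}$, and the expected number of such indices is at most $M^2/(2\#B)\le1$. The last event therefore has probability at most $(2+32\mu M)/(M/3)\le100\mu$. This proves (6.11).

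*Step 4: Two corrections.* We subtract a term that cancels the cost in (6.10). We also mix in $|B|g$, which handles the cases not covered by Step 3.

Let $\omega(y)=1-(1-y)^L$. On $[0,1]$, it satisfies $\frac12\min(1,Ly)\le\omega(y)\le\min(1,Ly)$. With $u$ from Lemma 6.2, put
$$H=\omega(u(|B|))\,\big(\pi+400\mu\,\omega(\pi)\big),\qquad\lambda=\min(1,\ 2500L\delta/t),$$
$$\Psi=(1-\lambda)(\mathbb ES-\delta H)+\lambda|B|g.$$

By (6.3), we have $0\le H\le(L|B|/t)\,401\pi\le2406L|B|g/t$. So $\delta H\le\lambda|B|g$ if $\lambda<1$. Together with (6.4), (6.7) and Lemma 6.1, this yields
$$0\le\Psi\le(1+M)\operatorname{del}(B)\quad\text{for all }B\ne\emptyset.\tag{6.12}$$

Let $B$ be regular. Then $u(|B|)\ge0.33$, so $\omega(u(|B|))\ge1-\mu$ and $H\ge(1-\mu)(\pi+200\min(\mu,\pi))$. It follows that
$$\pi+\min(\pi,100\mu)\le H\le\pi+400\mu.\tag{6.13}$$
Moreover, $\lambda\mu|B|\ge1250\delta$ if $\lambda<1$. We claim that
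$$\operatorname{dec}(B)-(1+501\mu)\delta-\zeta|B|\ \le\ \Psi\ \le\ (1+M\zeta)\operatorname{del}(B).\tag{6.14}$$

For the upper bound, there are two cases.

- If $c\le g+\mu$, it follows from (6.8), (6.10), (6.13) and $g\le c$.
- If $c>g+\mu$, it is trivial for $\lambda=1$. For $\lambda<1$, we have $\lambda|B|g\le\lambda\operatorname{del}(B)-1250\delta$. This compensates the last term of (6.8), which is at most $4\delta$.

For the lower bound, there are again two cases.

- If $q\ge g-\mu$, then (6.9), (6.11) and (6.13) give $\mathbb ES-\delta H\ge\operatorname{dec}(B)-\zeta|B|-(1+500\mu)\delta$. In addition, $\lambda|B|g\ge\lambda\operatorname{dec}(B)-2\lambda|B|/M$, and $2\lambda|B|/M\le5500\delta/L^2\le\mu\delta$.
- If $q<g-\mu$, it is trivial for $\lambda=1$. For $\lambda<1$, we have $\mathbb ES-\delta H\ge\operatorname{dec}(B)-\zeta|B|-6\delta$ and $\lambda|B|g\ge\lambda\operatorname{dec}(B)+1250\delta$.

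This proves (6.14).

*Step 5: The new rank polynomial.* With $\chi$ from Lemma 6.2, define
$$F'(B)=\frac{(1-\chi(|B|))\,F(B)+\chi(|B|)\,\Psi}{1+M\zeta}.$$
The term $H$ has degree $L$ in $\pi$. By (P1)–(P3), the function $|B|^{LM}\Psi$ is therefore a rank polynomial of order at most $LM+d+1+L\deg u$. Since $\chi(x)$ is divisible by $x^{LM+1}$, the function $F'$ is a rank polynomial of order at most $d+CL^4t^{-1/2}$, and $F'(\emptyset)=0$.

For regular $B$, property (6.1) for $F'$ follows from (6.12) and (6.14). For all other $B$, it follows from (6.12) and $\chi\le\zeta$.

Finally, let $|B|\le t$. We check that the numerator of $F'$ is at least
$$\operatorname{dec}(B)-(1+501\mu)\delta-2\zeta t.$$
For $|B|<t/2$, the numerator is at least $(1-\zeta)F(B)$, and (6.2) applies. For $t/2\le|B|\le0.9t$, both (6.2) and (6.14) apply. For $0.9t<|B|\le t$, the numerator is at least $(1-\zeta)\Psi$, and (6.14) applies. The division lowers the value by $M\zeta F'(B)\le M\zeta t$. This proves (6.2) with $\delta'$. $\square$

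### 6.3 The resulting breakdown point

We now iterate Lemma 6.3. As in the minimum search of Dürr and Høyer (1996), the costs $t^{-1/2}$ of the successive scales are dominated by the smallest scale.

**Theorem 6.1.** *For every $k$, there is a rank polynomial $F$ of order at most $k$ such that every configuration $P$ of $n\ge k^2$ points satisfies*
$$\max\Big(0,\ \operatorname{dec}(P)-\frac C{k^2}\Big)\le F(P)\le\operatorname{del}(P).$$

**Proof.** Let $t_0=C_1/k^2$ with a large absolute constant $C_1$. If $t_0\ge1$, take $F=0$. Otherwise, put $t_j=(10/9)^jt_0$ and $L_j=L_0j^2$. Let $j^*$ be the first index with $t_{j^*}\ge1$.

The zero polynomial is $(t_0,t_0)$-accurate. Apply Lemma 6.3 with $t_j$ and $L_j$ for $j=1,\dots,j^*$. This is allowed because $nt_j\ge C_1(10/9)^j\ge2L_j^6$ for all $j$ if $C_1$ is large. The final order is at most
$$Ct_0^{-1/2}\sum_{j\ge1}L_j^4\,0.9^{j/2},$$
which is at most $k$ if $C_1$ is large. The final error is at most
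$$t_0\prod_{j\ge1}\Big(1+\frac{501}{L_j}\Big)\cdot\Big(1+\sum_{j\ge1}(L_j^3+2)\exp(-L_j/200)(10/9)^j\Big)\le Ct_0.$$
Since $|P|=1\le t_{j^*}$, the theorem follows. $\square$

**Corollary 6.1.** *For all $2\le k\le n$, there is a loss $\ell$ of order $k$ such that every class $\mathcal S$ and every rankable $Z_n$ satisfy*
$$\check\epsilon(\ell,\mathcal S,Z_n)\ge\frac12-\frac C{k^2}-\frac Cn.$$

**Proof.** Apply Thm. 6.1 with $k'=\min(k,\lfloor\sqrt n\rfloor)$, and let $\ell$ be the loss given by (P4). If $m$ outliers cause a breakdown, then
$$1-\frac mn-\frac C{k'^2}\le R_\ell(P_{\hat s})\le R_\ell(P_{s^*})\le\frac mn.$$
Hence $m/n\ge1/2-C/(2k'^2)$. $\square$

This completes the proof of Thm. 3.1.

**Remark 6.1.** The loss in (P4) depends on $n$, but this is asymptotically unnecessary. Write $F(P)=\mathbb E\,h(\xi_1,\dots,\xi_k)$ with a symmetric function $h$ that does not depend on $n$. Its restriction to distinct points is a loss whose risk differs from $F(P)$ by at most $k^2\max|h|/n$. This fixed loss has an asymptotic OIBDP of at least $1/2-C/k^2$.

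## 7 Discussion

### 7.1 The ranking error before breakdown

A high BDP only excludes the worst outcome. The loss can be modified so that it also controls the ranking error at all contamination levels.

**Theorem 7.1.** *For every $\eta\in(0,1)$, there is a constant $C_\eta$ with the following property. For $k\ge C_\eta$ and $n\ge k^2$, there is a loss $\ell$ of order $k$ such that:*

**i)** *$R_\ell(P)\ge0$, with equality exactly if $P$ has no discordant pair.*

**ii)** *$\check\epsilon(\ell,\mathcal S,Z_n)\ge1/2-C_\eta/k^2$ for every $\mathcal S$ and every rankable $Z_n$.*

**iii)** *If a fraction $\epsilon\le(1-\eta)/2$ of a rankable sample is replaced, then the proportion of retained pairs that any minimizer ranks correctly is at least*
$$\Big(\frac{1-2\epsilon-\eta}{1-\epsilon}\Big)^2.$$

**Proof.** Let $\nu=\lceil4/\eta^2\rceil$ and $\kappa=\lfloor k/(2\nu+1)\rfloor$. Choose $C_\eta$ so large that $\kappa\ge2^{\nu+1}$. Let $F$ be the rank polynomial of Thm. 6.1 for order $\kappa$, and let $G=g_\kappa(P)$. Both take values in $[0,1]$. Define
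$$K=G+\phi(F-G),\qquad\phi(y)=y(1-y^2/2)^\nu.$$
By (P1), (P3) and (P4), $K$ is the risk of a loss of order $k$. Its value lies between $F$ and $G$, so $0\le K\le\operatorname{del}(P)$.

**i)** If $P$ has a discordant pair, then $G>0$. If also $F>0$, then $K>0$. If $F=0$, then $K=G-\phi(G)>0$.

**ii)** If $F\le G$, then $K\ge F$. Let $F>G$. The function $\phi$ is log-concave on $(0,1]$, and it satisfies $\phi(y)\ge y-\nu y^3/2$ and $\phi(1)\ge2/\kappa$. Hence $\phi(y)\ge\min(y,2/\kappa)-4\nu/\kappa^3$ on $[0,1]$, which gives
$$K\ge\min(F,\ G+2/\kappa)-\kappa^{-2}.$$
In both cases, Thm. 6.1 and Lemma 6.1 yield $K\ge\operatorname{dec}(P)-C/\kappa^2$. We conclude as in Cor. 6.1.

**iii)** We have $|K-G|\le\nu^{-1/2}\le\eta/2$ and $2/\kappa\le\eta/2$. Let $\rho$ be the proportion in question. Lemma 6.1, applied to the set of retained instances, gives
$$(1-\epsilon)(1-\sqrt\rho)-\eta\le K(P_{\hat s})\le K(P_{s^*})\le\epsilon.$$
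Solving for $\rho$ proves the claim. $\square$

**Remark 7.1.** Up to $\eta$, no estimator with values in $\mathcal S$ can improve on iii) for all classes $\mathcal S$. To see this, split a sample by increasing response into groups $A_1,A_2,A_3$ of sizes $m$, $n-2m$ and $m$. Let $s_1$ rank $A_1\cup A_2$ correctly and put $A_3$ at the bottom in reversed order. Let $s_2$ rank $A_2\cup A_3$ correctly and put $A_1$ at the top in reversed order. For $\mathcal S=\{s_1,s_2\}$, either function can be the true one with $m$ outliers. If the other one is selected, the only correctly ranked retained pairs are those within $A_2$. Their proportion is at most $((1-2\epsilon)/(1-\epsilon))^2$, where $\epsilon=m/n$.

### 7.2 Scope and practical implications

The constants in Sec. 6 are very large. That construction identifies the optimal rate, but it is not meant for computation. The Ulam loss is the practical candidate. It can be evaluated in $O(k\log k)$ steps per list, and lists of length 10 already guarantee an OIBDP of $0.45$. We do not address the numerical minimization of these non-convex risks.

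Our results concern rankable clean samples and losses that depend only on ranks. For noisy clean data, the lower bounds still apply to any subsample that some $s^*\in\mathcal S$ ranks perfectly, with all remaining instances counted as outliers.

## 8 Conclusion

We determined how robust empirical risk minimization for ranking can be when $k$ instances are compared at a time. The smallest possible distance of the OIBDP to $1/2$ is of order $k^{-2}$ for general rank-based losses and of order $k^{-1}$ for monotone ones. The guarantees hold for every class of scoring functions, and the matching attacks only switch the sign of one regressor. The optimal constants and the corresponding problem under a noise model remain open.

## A Proof of Lemma 6.2

**a)** Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil10/\sqrt t\rceil$, and put
$$E(x)=\mathsf T_d(1-2x)/\mathsf T_d(1+2t).$$
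The polynomial $\mathsf T_d$ is bounded by 1 in absolute value on $[-1,1]$. It is convex on $[1,\infty)$, with $\mathsf T_d(1)=1$ and $\mathsf T_d'(1)=d^2$. Hence $\mathsf T_d(1+2t)\ge1+2td^2>200$, and $|E|\le0.005$ on $[0,1]$. Since $E(-t)=1$, the function
$$u(x)=\frac{x\,(1-E(x))}{1.005\,(x+t)}$$
is a polynomial of degree $d$. It satisfies the required bounds.

**b)** Let $N=3L^4$ and
$$\chi(x)=\sum_{0.4N\le i\le0.51N}\binom Ni\,u(x)^i\,(1-u(x))^{N-i}.$$
On $[0,1]$, this is a binomial probability, and its degree is at most $Nd$. Since $u(0)=0$ and $0.4N>L^4$, it is divisible by $x^{L^4+1}$.

By a), we have $u(x)\le1/3$ for $x<t/2$, next $0.46\le u(x)\le0.5$ for $0.9t\le x\le t$, and finally $u(x)>0.518$ for $x>1.1t$. McDiarmid's inequality bounds each of the error probabilities by $2\exp(-2\cdot0.008^2N)$, which is at most $\zeta$ for $L\ge L_0$. $\square$
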